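# A Short Proof of the Equivariance Error Bound for Arbitrary-scale Image Super-Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie, Fu, Xu and Meng built a rotation equivariant network for arbitrary-scale image super-resolution (ASISR). Their main theorem bounds its equivariance error, for each element of the built-in finite symmetry group, by $C\delta$, where $\delta$ is the mesh size. It assumes a group-convolutional ReLU encoder with smooth, compactly supported filters, together with derivative bounds on the image and the decoder. We give a short, self-contained proof. Rotating the image amounts to running the same encoder on a rotated grid. Once features are read as step functions, two grids can be compared by one kernel estimate and one scalar recursion, and no feature map is differentiated. We obtain the same leading constant, make the $O(\delta)$ term in $C$ explicit, and remove the assumption on the Hessian of the image. The bound holds at every point on the unbounded pixel grid. On a padded finite image it holds away from the border, a restriction that cannot be dropped.

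**Index Terms:** Arbitrary-scale super-resolution, rotation equivariance, implicit neural representation, discretization error.

## 1 Introduction

An ASISR network turns a low-resolution image into a function on the plane. An encoder assigns a code to each pixel, and an implicit neural representation (INR) maps the nearest code and a spatial offset to a colour [2]. Xie et al. [1] designed rotation equivariant (Rot-E) versions of both parts. Most rotations do not preserve the pixel grid, so the resulting network is only approximately equivariant. Their main result [1, Theorem 3] bounds the error of the entire network.

The difficulty is that the two outputs are computed from different samples of the image. The existing analysis connects these samples through smooth functions underlying the feature maps. It comprises single-layer discretization estimates [5], a second-order estimate for a deep encoder [6], and an INR estimate that requires a gradient bound on the features [1, Theorem 2]. Such an approach has to control derivatives of the features at every depth, although ReLU is not differentiable.

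We show that regularity of the features is not needed. Our contributions are as follows.

(1) We compare the outputs of one ReLU encoder on any two square grids of the same mesh size, for a bounded Lipschitz image and smooth, compactly supported filters. The comparison uses no group structure and treats all layers alike.

(2) For a Lipschitz INR, we deduce [1, Theorem 3] with its leading constant and an explicit remainder. We work on the unbounded grid, which also covers the interior of a finite image. No earlier lemma is used as a black box.

(3) The same argument gives exact equivariance off the cell boundaries for symmetries of the grid. It also gives a bound for arbitrary angles that does not depend on the image size.

Sec. 2 reviews earlier work. Sec. 3 defines the network and states the results, Sec. 4 proves them, and Sec. 5 concludes.

## 2 Related Work

### 2.1 Equivariance Error Analysis

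Cohen and Welling [3] introduced group equivariant CNNs, which are exactly equivariant under symmetries of the grid. For other rotations, single-layer error estimates were given for PDO-eConv [4] and F-Conv [5]. Fu et al. [6] treated arbitrary depth and arbitrary angles under Hessian bounds on the image and the filters. Xie et al. [1] added the INR. More recently, Tan et al. [7] analysed learnable transformation groups, again under gradient and Hessian bounds.

The architecture and the target inequality below come from [1]. Our Lemma 1(a) is Corollary 1 there, and we reprove it by the usual change of group index. The proofs of [1] and [6] are in supplementary files that we have not consulted, so our comparison rests on the results stated in their main texts. We do not recover the second-order encoder estimate of [6]. The point of our proof is that the ASISR theorem does not require it.

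### 2.2 Transfer Between Discretizations

We borrow the step-function viewpoint from work on graph neural networks. Ruiz, Chamon and Ribeiro [8] compare a network on two graphs through the induced step kernels and step signals; see also Maskey, Levie and Kutyniok [9]. Accumulating layer errors with Lipschitz constants is also standard; see, for example, [10]. What we add is the application to a grid and its rotated copy, and an average over each cell (Lemma 2) that yields precisely the constant of [1].

## 3 Grid Comparison Framework for Rot-E ASISR

### 3.1 Preliminary Knowledge on the Network

We write $|\cdot|$ for the largest absolute entry of a vector, and $\|\cdot\|$ for the Euclidean or operator norm. Let $S\le O(2)$ be a group of order $t$.

**Grids and images.** A *grid* $\Gamma$ is an isometric copy of $\delta\mathbb Z^2$ in the plane. Its cells are the squares $b+Q$, $b\in\Gamma$, where $Q$ is the closed square of side $\delta$ centred at $0$ and aligned with $\Gamma$. Let $[x]$ be a grid point nearest to $x$, with ties broken arbitrarily. Then $x-[x]\in Q$, and every vector in $Q$ has length at most $\delta/\sqrt2$.

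The input image consists of the samples of a latent function $r:\mathbb R^2\to\mathbb R^{n_0}$ on the pixel grid $\Lambda$. Its rotation by $A$ consists of the samples of $r\circ A^{-1}$. Finite images are discussed in Sec. 3.3.

**Rot-E encoder.** For $1\le l\le L$, layer $l$ has $n_l$ channels in total, indexed by pairs $(c,B)$ with $B\in S$. The group permutes them by $(P_Az)^B=z^{A^{-1}B}$. On image channels, $P_A$ is the identity. The filters $\phi^l$ define $n_l\times n_{l-1}$ matrix kernels in the usual way [5]:

$$
K_1(u)_{(c,B),c'}=\phi^1_{cc'}(B^{-1}u),\qquad
K_l(u)_{(c,B),(c',B')}=\phi^l_{cc',B^{-1}B'}(B^{-1}u)\quad(l\ge2).
\tag{1}
$$

On any grid $\Gamma$, the encoder computes

$$
f_0=r|_\Gamma,\qquad
f_l(a)=\operatorname{ReLU}\Big(\sum_{b\in\Gamma}K_l(a-b)f_{l-1}(b)\Big),\qquad
\operatorname{Enc}_\Gamma[r]=f_L .
\tag{2}
$$

Filters of size $p$ vanish outside the open disc $U=\{u:\|u\|<(p+1)\delta/2\}$. For a given $a$, at most $p^2$ offsets $a-b$ lie in $U$, and (2) is the ordinary $p\times p$ convolution.

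The notation in (2) takes $p$ odd. For even $p$, the centred stencil has half-integer offsets, so consecutive layers live on grids shifted by half a cell diagonal. All proofs then apply with each point rounded to the grid of its own layer.

**Rot-E INR.** The local INR $D(z,v)$ takes a code $z\in\mathbb R^{n_L}$ and an offset $v\in\mathbb R^2$. Its hidden states $h(B)$ are indexed by $B\in S$. The input, intermediate and output layers of [1] are, respectively,

$$
\begin{aligned}
h(B)&=\sum_{B'\in S}\varphi\big(W_{\rm in}^{B^{-1}B'},\,z^{B'},\,B'^{-1}v\big),\\
h_{\rm new}(B)&=\sum_{B'\in S}W^{B^{-1}B'}h(B'),\\
D(z,v)&=\psi\Big(\sum_{B\in S}W_{\rm out}\,h(B)\Big).
\end{aligned}
\tag{3}
$$

Here $\varphi$ and $\psi$ are arbitrary functions. Any number of intermediate layers and pointwise activations is allowed. The entire network is

$$
\operatorname{ASISR}[r](x)=D\big(\operatorname{Enc}_\Lambda[r]([x]),\,x-[x]\big).
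\tag{4}
$$

**Conditions.** We use the conditions of [1, Theorem 3], omitting the bound on the Hessian of $r$.

- **(C1)** Each image channel satisfies $|r_c|\le F_0$ and is $G_0$-Lipschitz.
- **(C2)** Each filter $\phi$ of layer $l$ is twice differentiable, vanishes outside $U$, and satisfies $|\phi|\le F_l$, $\|\nabla\phi\|\le G_l$ and $\|\nabla^2\phi\|\le H_l$, where $F_l>0$.
- **(C3)** For $v$ in the pixel cell, each channel of $D(z,v)$ is $G^x_{\rm INR}$-Lipschitz in $v$ and $G^F_{\rm INR}$-Lipschitz in $z$, in the Euclidean norm.

In (C1) and (C3), the gradient bounds of [1] are written in Lipschitz form. Condition (C2) is invariant under orthogonal changes of variable, so it holds for every entry of $K_l$. We put

$$
\alpha_l=n_{l-1}p^2F_l,\qquad \mathcal F_l=\alpha_1\cdots\alpha_l,\qquad \mathcal F_0=1,\qquad \mathcal F=\mathcal F_L .
$$

### 3.2 Equivariance Analysis

We proceed from the modules to the entire network. All proofs are in Sec. 4.

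**Equivariance of the modules.** Both modules are exactly equivariant if the grid moves with the image.

**Lemma 1.** *Let $A\in S$, and let $T(u)=A^{-1}u+s$ with $s\in\mathbb R^2$. Then*

*(a) $D(P_Az,Av)=D(z,v)$ for all $z$ and $v$;*

*(b) $\operatorname{Enc}_\Gamma[r\circ T](a)=P_A\operatorname{Enc}_{T\Gamma}[r](Ta)$ for every grid $\Gamma$ and every $a\in\Gamma$.*

**Dependence of the encoder on the grid.** It remains to measure the effect of changing the grid. The only analytic estimate concerns a single filter.

**Lemma 2.** *Under (C2), for every grid, every entry $k$ of $K_l$ and every $x\in\mathbb R^2$,*

$$
\frac1{\delta^2}\int_{\mathbb R^2}\big|k([x]-[y])-k(x-y)\big|\,dy\;\le\;p^2\Big(\frac{G_l\delta}{\sqrt2}+9H_l\delta^2\Big).
\tag{5}
$$

Since $k(x-y)$ does not depend on the grid, the rounded kernels of any two grids are close. This carries over to the codes.

**Theorem 1.** *Assume (C1) and (C2). Let $\Gamma,\Gamma'$ be grids, and let $a\in\Gamma$ and $a'\in\Gamma'$ be nearest points to the same $x\in\mathbb R^2$. Then*

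$$
\big|\operatorname{Enc}_\Gamma[r](a)-\operatorname{Enc}_{\Gamma'}[r](a')\big|\le\eta,
$$

*where*

$$
\eta=\sqrt2\,\delta\,\mathcal F\Big(G_0+\sum_{l=1}^L\frac{G_lF_0}{F_l}\Big)+18\,\delta^2\mathcal F\sum_{l=1}^L\frac{H_lF_0}{F_l}.
\tag{6}
$$

**Equivariance of the entire network.** Lemma 1 and Theorem 1 give the main result.

**Theorem 2.** *Assume (C1)–(C3). For every $A\in S$ and every $x\in\mathbb R^2$, the network (4) on the unbounded grid $\Lambda$ satisfies*

$$
\big|\operatorname{ASISR}[r\circ A^{-1}](x)-\operatorname{ASISR}[r](A^{-1}x)\big|\le C\delta,
\tag{7}
$$

*where*

$$
C=\sqrt{2n_L}\,G^F_{\rm INR}\Big(\sum_{l=1}^L\frac{G_lF_0}{F_l}+G_0\Big)\mathcal F+\sqrt2\,G^x_{\rm INR}
+18\,\delta\sqrt{n_L}\,G^F_{\rm INR}\,\mathcal F\sum_{l=1}^L\frac{H_lF_0}{F_l}.
\tag{8}
$$

This is [1, Theorem 3]. The first two terms of (8) are the constant stated there, and the third is an explicit form of its $O(\delta)$ term. The inequality holds for all $\delta$ and $p$. In particular, it covers the continuum limit in which $p\delta$ stays bounded and each filter is $\delta^2$ times a fixed function. In that limit $\mathcal F$, $G_l/F_l$ and $H_l/F_l$ stay bounded, so the third term is still $O(\delta)$.

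The next two results correspond to Corollaries 3 and 4 of [1].

**Corollary 1.** *If $A\in S$ and $A\Lambda=\Lambda$, the left side of (7) vanishes at every $x$ that has a unique nearest pixel.*

**Corollary 2.** *Assume (C1)–(C3), and let $S$ consist of the rotations by multiples of $2\pi/t$. Put $\rho=(1+L(p+1)/2)\,\delta$. For every rotation $R$ and every $x\in\mathbb R^2$,*

$$
\big|\operatorname{ASISR}[r\circ R^{-1}](x)-\operatorname{ASISR}[r](R^{-1}x)\big|
\le C\delta+\frac{\pi\sqrt{n_L}\,G^F_{\rm INR}\,\mathcal F\,G_0\,\rho}{t}.
$$

The coefficient of $1/t$ differs from the one in [1]. It involves $\mathcal FG_0$ and the radius $\rho$ of the receptive field, and it does not involve the image size.

### 3.3 Remarks on the Conditions

**Finite images.** The theorem in [1] is stated for an $h\times w$ image and all $x\in\mathbb R^2$, with no rule for the border. We read it on the unbounded grid, where the latent function supplies all samples. The output at $x$ uses only samples within distance $\rho$ of $x$. Hence (7) also holds for a finite image with any padding, provided the discs of radius $\rho$ about $x$ and $A^{-1}x$ lie in the frame.

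Some convention of this kind is necessary. Take $r\equiv1$, the frame $[-\frac12,\frac12]^2$, $L=1$ and the rotation group of order $8$. Let $D$ average the entries of $z$. Use the filter $\delta^2\chi$, where $\chi\ge0$ is a smooth radial bump of integral $1$ and radius $1/10$, with the smallest admissible odd $p$. With zero padding, as $\delta\to0$, the output tends to $1/2$ at $(\frac12,0)$ and to $1$ at the $45^\circ$ rotation of that point. Meanwhile $C\delta\to0$.

**Range of the codes.** In [1], the INR gradient bounds are imposed on any feature map that a Rot-E encoder produces. We read this as a condition on all admissible codes, not only on the outputs of one fixed encoder. Indeed, every nonnegative code is the response of some one-layer Rot-E encoder to a single bright pixel. Our proof uses (C3) only for codes in $[0,F_0\mathcal F]^{n_L}$, and uses the bound in $z$ only at $v=0$.

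## 4 Proofs

### 4.1 The Modules

**Proof of Lemma 1.** (a) In the input layer of (3), replace $(z,v,B)$ by $(P_Az,Av,AB)$ and the summation index $B'$ by $AB'$. Every summand is unchanged. So the new hidden state at $AB$ equals the old one at $B$. The same change of index shows that intermediate layers preserve this relation, and pointwise activations also preserve it. The output layer sums over $B$, so its value is unchanged.

(b) By (1), $K_l(u)P_A=P_AK_l(A^{-1}u)$. Hence $K_l(a-b)P_A=P_AK_l(Ta-Tb)$. Since ReLU commutes with the permutation $P_A$, the identity follows from (2) by induction on the layer. ∎

### 4.2 The Encoder on Two Grids

**Proof of Lemma 2.** Put $e=x-[x]\in Q$. On the cell of a grid point $b$, write $y=b+w$ with $w\in Q$, and set $u=[x]-b$ and $g=\nabla k(u)$. Then $x-y=u+e-w$ and $\|e-w\|^2\le2\delta^2$. By Taylor's theorem, the integrand inside this cell is

$$
|k(u)-k(u+e-w)|\le|g\cdot e-g\cdot w|+H_l\delta^2 .
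\tag{9}
$$

To average the first term, pair $w$ with $-w$. For real $\xi,\zeta$ we have $\frac12(|\xi-\zeta|+|\xi+\zeta|)=\max(|\xi|,|\zeta|)$, so

$$
\frac1{\delta^2}\int_Q|g\cdot e-g\cdot w|\,dw
=\frac1{\delta^2}\int_Q\max\big(|g\cdot e|,|g\cdot w|\big)\,dw\le\frac{G_l\delta}{\sqrt2}.
$$

The gradient of $k$ is continuous, so it vanishes outside $U$. The first term of (9) is therefore nonzero on at most $p^2$ cells.

The second term is needed only on cells that meet the disc $x-U$, because the integrand vanishes on all other cells. The centre of such a cell differs from $x$ by less than $(p+2)\delta/2$ along each grid axis. There are at most $(p+2)^2\le9p^2$ such cells. Summing gives (5). ∎

**Proof of Theorem 1.** Extend the features on $\Gamma$ to step functions by $f_l(x)=f_l([x])$, and put $\kappa_l(x,y)=\delta^{-2}K_l([x]-[y])$. Each cell has area $\delta^2$, so (2) becomes the exact identity

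$$
f_l(x)=\operatorname{ReLU}\Big(\int_{\mathbb R^2}\kappa_l(x,y)f_{l-1}(y)\,dy\Big).
$$

Define $f_l'$ and $\kappa_l'$ in the same way on $\Gamma'$. In either kernel, a row has $n_{l-1}$ entries, each of $L^1(dy)$ norm at most $p^2F_l$. By induction, $|f_l|\le F_0\mathcal F_l$ and $|f_l'|\le F_0\mathcal F_l$.

Let $E_l=\sup_x|f_l(x)-f_l'(x)|$. The two nearest points to any $x$ are within $\sqrt2\delta$ of each other, so $E_0\le\sqrt2G_0\delta$.

By Lemma 2 on both grids, each entry of $\kappa_l-\kappa_l'$ has $L^1(dy)$ norm at most $p^2(\sqrt2G_l\delta+18H_l\delta^2)$. Now write

$$
\kappa_lf_{l-1}-\kappa_l'f_{l-1}'=\kappa_l(f_{l-1}-f_{l-1}')+(\kappa_l-\kappa_l')f_{l-1}' .
$$

Since ReLU is $1$-Lipschitz,

$$
E_l\le\alpha_lE_{l-1}+n_{l-1}p^2\big(\sqrt2G_l\delta+18H_l\delta^2\big)F_0\mathcal F_{l-1}.
$$

Dividing by $\mathcal F_l$ gives

$$
\frac{E_l}{\mathcal F_l}\le\frac{E_{l-1}}{\mathcal F_{l-1}}+\frac{F_0}{F_l}\big(\sqrt2G_l\delta+18H_l\delta^2\big).
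$$

Summing over $l$ yields $E_L\le\eta$. Ties were broken arbitrarily, so this covers every choice of $a$ and $a'$. ∎

### 4.3 The Entire Network

**Proof of Theorem 2.** Put $y=A^{-1}x$, and let brackets denote rounding to $\Lambda$. The two outputs in (7) are $D(z,v)$ and $D(z',v')$, where

$$
z=\operatorname{Enc}_\Lambda[r\circ A^{-1}]([x]),\quad v=x-[x],\qquad
z'=\operatorname{Enc}_\Lambda[r]([y]),\quad v'=y-[y].
$$

By Lemma 1(b), $z=P_A\operatorname{Enc}_{A^{-1}\Lambda}[r](A^{-1}[x])$. The point $A^{-1}[x]$ is a nearest point to $y$ in the grid $A^{-1}\Lambda$. Theorem 1 therefore gives $|z-P_Az'|\le\eta$.

By (C3), moving $v$ and $v'$ to $0$ changes each output by at most $G^x_{\rm INR}\delta/\sqrt2$. By Lemma 1(a), $D(z',0)=D(P_Az',0)$. Using (C3) once more,

$$
|D(z,v)-D(z',v')|\le\sqrt2\,G^x_{\rm INR}\,\delta+\sqrt{n_L}\,G^F_{\rm INR}\,|z-P_Az'| .
\tag{10}
$$

By (6) and (8), the right side is at most $C\delta$. ∎

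**Proof of Corollary 1.** In the notation above, $A^{-1}\Lambda=\Lambda$, and uniqueness of the nearest pixel gives $A^{-1}[x]=[y]$. Hence $z=P_Az'$ and $v=Av'$, and Lemma 1(a) applies. ∎

**Proof of Corollary 2.** Choose $A\in S$ with $\|R^{-1}-A^{-1}\|\le\pi/t$. Put $y=R^{-1}x$ and $T(u)=y+A^{-1}(u-x)$. On the disc of radius $\rho$ about $x$, the images $r\circ R^{-1}$ and $r\circ T$ differ by at most $\pi G_0\rho/t$. Layer $l$ amplifies differences by at most $\alpha_l$, so their codes at $[x]$ differ by at most $\pi\mathcal FG_0\rho/t$.

The point $T[x]$ is a nearest point to $y$ in $T\Lambda$. By Lemma 1(b) and Theorem 1, the code of $r\circ T$ at $[x]$ is within $\eta$ of $P_Az'$, where $z'=\operatorname{Enc}_\Lambda[r]([y])$. So the code $z$ of $r\circ R^{-1}$ at $[x]$ satisfies $|z-P_Az'|\le\eta+\pi\mathcal FG_0\rho/t$. Inequality (10) used only (C3) and Lemma 1(a), so it applies to these codes and gives the claim. ∎

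## 5 Conclusion

Under (C1)–(C3) and away from image borders, the equivariance error bound of [1] follows from a change of group index, a Taylor estimate for one filter, and a linear recursion over the layers. The activation enters only as a $1$-Lipschitz function that fixes $0$, so the argument applies equally to any other such activation. Like the original theorem, it concerns convolutional encoders. Transformer encoders would require a replacement for Lemma 2, because their kernels depend on the input.
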